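# Stable Low-Rank Model Compression with Over-the-Air Aggregation: The Optimal Tradeoff Between Accuracy, Reliability and Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) with low-rank models needs a compressor that maps nearby weight matrices to nearby matrices of rank at most $R$. The truncated singular value decomposition does not, and no continuous deterministic compressor is near-optimal. We show that a shared random seed, independent of the inputs, removes this obstacle, and we determine the cost. Consider compressors of real $M\times N$ matrices, with $R<\min(M,N)$, that on each input are within a factor $1+\epsilon$ of the best Frobenius error with probability at least $1-\delta$. For $\epsilon\le10^{-4}$ and $\delta\le1/4$, their smallest Lipschitz constant in $p$-th mean has order $1/\epsilon$ for $1\le p<2$, order $\sqrt{\log(1/\delta)}/\epsilon$ for $p=2$, and order $\delta^{1/p-1/2}/\epsilon$ for $2<p<\infty$. The implied constants depend only on $p$. No singular value gap and no extra rank are needed. The same order is attained by a one-shot over-the-air (OTA) aggregator with $\mathcal O(R(M+N+\log(1/\delta))/\epsilon^2)$ uses of a channel whose fading has been inverted, for any number of devices.

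## I. Introduction

Low-rank compression and OTA aggregation address the two main costs of FL at the wireless edge. The first reduces an $M\times N$ weight matrix to $R(M+N)$ numbers. The second lets the channel compute the model average [2], [3]. Xue and Lau [1] observed that the two conflict: devices that compress separately may select different low-rank patterns, so that their average is far from low rank. Their scheme, FedRLR, combines a consensus penalty, a retraction by the truncated singular value decomposition (SVD), and a random precoder for the factors.

Underlying this approach is the question of whether compression can preserve agreement. The analysis in [1, App. C, step (a)] appeals to the nonexpansiveness of projections onto convex sets. The low-rank set is not convex, however, and the truncated SVD is not even continuous. We therefore ask how stable *any* accurate rank-$R$ compressor can be, and whether that stability can be achieved over the air.

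Existing results do not settle this question. Perturbation bounds for singular subspaces [4]–[6] deteriorate as a spectral gap closes. Drineas and Ipsen [7] show that the approximation *error* is stable without a gap, which does not control the approximant. Lipschitz estimates for projections onto compact manifolds [8] hold near the manifold and depend on its geometry, whereas the fixed-rank manifold has unbounded curvature. Woodruff and Zhou [9] bound the total movement of a near-optimal subspace along a stream of rows. Their algorithms use the history of the stream, which separate devices do not share.

The closest precedent is the soft-max function of Epasto et al. [10]. It selects a nearly largest coordinate of a vector, with a distribution whose Lipschitz constant is dimension-free. We borrow their logarithmic passage from additive to relative accuracy. Lipschitz continuity under shared randomness was studied for graph problems by Kumabe and Yoshida [11], and is related to the random partitions of Lee and Naor [12]. Matrices bring two further difficulties: $R$ directions must be selected without a loss depending on $R$, and those directions can rotate.

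Our contributions are as follows. Throughout, $1\le R<\min(M,N)$, the inputs are independent of the seed, and for $1\le p<\infty$ and $0<\delta\le1/4$ we write

$$\psi_p(\delta)=\begin{cases}1,&p<2,\\ \sqrt{\log(1/\delta)},&p=2,\\ \delta^{1/p-1/2},&p>2.\end{cases}\tag{1}$$

- **Stable Compression at the Target Rank:** We construct a compressor that, with probability $1-\delta$, is $(1+\epsilon)$-optimal in all unitarily invariant norms at once. Its Frobenius Lipschitz constant in $p$-th mean is $\mathcal O(\psi_p(\delta)/\epsilon)$, whatever the dimensions, rank and spectrum (Theorem 1).
- **A Matching Converse:** For $\epsilon\le10^{-4}$, this order is necessary for every $M$, $N$, $R$ and $p$ (Theorem 2). The transition at $p=2$, the exponent of the consensus penalty, has a topological cause.
- **Optimally Stable OTA Aggregation:** Given channel inversion, the same order of stability is attained in one transmission, with a $(1+\epsilon)$ Frobenius guarantee up to the channel noise. For fixed $\epsilon$ and $\delta$, it takes $\mathcal O(R(M+N))$ channel uses (Theorem 3).

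Sections II and III describe the model and the problem. Section IV gives the construction, Section V states its guarantees, and Section VI concludes. The longer proofs are in the appendices.

*Notations:* We fix $p$, and $C,c>0$ denote constants depending only on $p$. The norms $\|\cdot\|_F$ and $\|\cdot\|_2$ are the Frobenius and spectral norms, $|v|$ is the Euclidean norm of a vector, and $\|Y\|_{L^p}=(\mathbb E\|Y\|_F^p)^{1/p}$. The set $\mathcal M_{\le R}$ consists of the matrices of rank at most $R$. The distance from $X$ to it is $\tau(X)=(\sum_{i>R}\sigma_i(X)^2)^{1/2}$, where singular values are padded with zeros. A symmetric $n\times n$ matrix $H$ has eigenvalues $x_1\ge\dots\ge x_n$, with $x_i=+\infty$ for $i<1$ and $x_i=-\infty$ for $i>n$. Scalar functions act on $H$ through its eigenvalues. Finally, $f(y)=\min(1,\max(0,y))$.

## II. System Model

### A. Federated Learning Model

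In a given round, device $k\in\{1,\dots,K\}$ holds $X_k\in\mathbb R^{M\times N}$, which need not have low rank. The server wants a matrix in $\mathcal M_{\le R}$ close to $\bar X=\frac1K\sum_kX_k$. All parties know a random seed that is independent of the $X_k$. In iterative training, the seed is redrawn each round.

### B. Communication Model

Each device applies a common linear encoder $\mathcal A$, determined by the seed, and inverts its fading coefficient. After scaling, the server observes

$$y=\frac1K\sum_{k=1}^K\mathcal A(X_k)+z=\mathcal A(\bar X)+z.\tag{2}$$

Each coordinate of $y$ costs one real channel use. The effective noise $z$ is independent of the seed, so we treat it as fixed.

### C. Instability of Conventional Compression

Take $R=1$ and $X_{1,2}=\operatorname{diag}(1\pm t,1\mp t)$. These models agree as $t\downarrow0$. Their truncated SVDs nevertheless average to $(1+t)I/2$, which is more than $1/2$ away from $\mathcal M_{\le1}$. At the server, the same effect lets arbitrarily small noise change the global model by a constant amount.

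The precoder of [1] adds an error that persists at consensus. Suppose $R=1$, the channel is ideal, and every device holds $\Theta$. The server then computes $K^{-1}(\sum_kF_k)^2\Theta$ with independent signs $F_k$. Its mean squared error is $2(1-1/K)\|\Theta\|_F^2$.

## III. Problem Formulation

A standard degree argument shows that deterministic smoothing cannot solve the problem.

**Proposition 1 (Continuous Deterministic Compression).** *If $Q:\mathbb R^{M\times N}\to\mathcal M_{\le R}$ is continuous, then some $X$ satisfies $Q(X)\ne X$ and $\|X-Q(X)\|_F\ge\sqrt{R+1}\,\tau(X)$.*

*Proof.* Restrict inputs and outputs to the leading $(R+1)\times(R+1)$ block. Suppose that, on the unit sphere, $Q(X)$ is never a nonpositive multiple of $X$. Then $Q/\|Q\|_F$ is homotopic to the identity of the sphere, so it is onto. This is impossible, since its values are singular. Hence some $X$ of norm one has $\|X-Q(X)\|_F\ge1\ge\sqrt{R+1}\,\sigma_{R+1}(X)$. ∎

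**Definition 1 (Accuracy and Stability).** A random map $\mathcal Q:\mathbb R^{M\times N}\to\mathcal M_{\le R}$ is *$(\epsilon,\delta)$-accurate* if every $X$ satisfies
$$\Pr\big(\|X-\mathcal Q(X)\|_F\le(1+\epsilon)\tau(X)\big)\ge1-\delta .$$
A random map is *$L$-stable* if all inputs $X,X'$, processed with the same seed, satisfy
$$\|\mathcal Q(X)-\mathcal Q(X')\|_{L^p}\le L\|X-X'\|_F .$$

We seek the smallest $L$ achievable by an $(\epsilon,\delta)$-accurate map. By conditioning, stability constants multiply when maps with independent seeds are composed.

## IV. Stable Compression with OTA Aggregation

The compressor has the form $\mathcal Q(X)=XB$, where $B$ is a random spectral filter of a symmetric matrix $H$ derived from $X$. The difficulty is that arbitrarily many eigenvalues can lie near $x_R$. We first move all but a bounded number of them away, and then separate the remaining ones.

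### A. Balanced Spectral Window

Fix $1\le r<n$. For $1\le k\le\min(r,n-r)$, put $\omega_k=f(1-x_{r+1-k}+x_{r+k})$ and $m_k=(x_{r+1-k}+x_{r+k})/2$. Define

$$\nu=1+\sum_k\omega_k^2,\qquad \mu=\frac1\nu\Big(x_r+\sum_k\omega_k^2m_k\Big).$$

Thus $\nu$ is a smoothed count of the close pairs that straddle index $r$, and $\mu$ is their center. With $I_-=\{1,\dots,r\}$ and $I_+=\{r+1,\dots,n\}$, set

$$U_t^\pm=\sum_{i\in I_\pm}f(\pm(x_i-t))^2,\qquad \alpha_t^\pm=f(4-|t-\mu|)\sqrt{\frac{\nu}{\nu+U_t^\pm}},$$

$$g_\pm(y)=\Big(\int_{\mathbb R}(\alpha_t^\pm)^2f(\pm(y-t))^2\,dt\Big)^{1/2},\qquad \theta(y)=\arctan\frac{g_+(y)}{g_-(y)}\in[0,\tfrac\pi2].\tag{3}$$

We write $T_r(H)=\theta(H)$. The number $\sin^2\theta(x_i)$ is a fractional decision to keep eigenvector $i$. The normalization balances the weight dropped above index $r$ against the weight kept below it.

### B. Gaussian Rounding and Gap Opening

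Let $T$ be symmetric of size $n'$ with spectrum in $[0,\pi/2]$, and let $G$ be a standard Gaussian $n'\times r'$ matrix. Let $P(T)$ be the orthogonal projection onto

$$\{v:\ (\cos T)v\in\operatorname{range}((\sin T)G)\}.\tag{4}$$

This is the Gaussian range finder [13] applied to $\tan T$, with zero and infinite weights allowed. If (4) does not have dimension $r'$, we instead project onto $r'$ leading eigenvectors of $T$, chosen measurably. In our use this has probability zero.

Let $d$ be the constant fixed in Appendix C. For $d<r<n-d$, compute $P(T_r(H)\oplus\frac\pi4I_{2d})$ with $r'=r+d$. Let $B_r$ be its leading $n\times n$ block, and set

$$\mathcal G_r(H)=H+9B_r.\tag{5}$$

The $2d$ artificial coordinates provide the oversampling that the analysis needs. They cost no rank, because $B_r$ is used only to separate eigenvalues.

### C. Final Cut

Let $Z$ be a random symmetric matrix with density proportional to $e^{-\|Z\|_F^2/2}$, and let $\eta=1/100$. Put

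$$\Phi=\phi(H-x_RI),\quad \phi(y)=f(2-4|y|),\qquad \hat H=H+\frac{\eta\,\Phi Z\Phi}{\sqrt{1+\|\Phi Z\Phi\|_F^2}}.$$

Write $\hat x_i$ for the eigenvalues of $\hat H$, and $\gamma=\hat x_R-\hat x_{R+1}$. Let $\rho=c_0\sqrt\delta$, with $c_0\le\eta$ fixed in Appendix D, and define

$$\mathcal F(H)=f\Big(\frac{\hat H-\hat x_{R+1}I}{\max(\gamma,\rho)}\Big).\tag{6}$$

This matrix has rank at most $R$. It is a projection of rank $R$ when $\gamma\ge\rho$.

### D. Overall Implementation

Put $D=2d+1$, $b=2000$ and $h=\log(1+\epsilon)/(2b)$.

**Algorithm 1 (Compressor $\mathcal Q$).** If $\operatorname{rank}X\le R$, return $X$. Otherwise, perform the following steps with independent seeds.

1. Set $H=h^{-1}\log\max((X^TX)^{1/2},\varsigma)$, where $\varsigma=\sigma_{R+1}(X)/2$.
2. Set $H_1=35\,\mathcal G_{R-d-1}(H/35)$ if $R>D$, and $H_1=H$ otherwise.
3. Set $H_2=\mathcal G_{R+d+1}(H_1)$ if $R+D<N$, and $H_2=H_1$ otherwise.
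4. Set $B(H)=\mathcal F(H_2)$ and return $XB(H)$.

Apart from the scalar integrals in (3), this takes a bounded number of matrix products and factorizations.

For OTA aggregation, let $\epsilon'=c_1\epsilon$, $k=\lceil R/\epsilon'^2\rceil$ and $m=\lceil C_1k(M+N+\log(1/\delta))\rceil$. Here $c_1\le1/2$ is a small constant and $C_1$ is a large one. Let $\mathcal S(Y)$ soft-threshold the singular values of $Y$ at
$$\lambda(Y)=\frac1k\sum_{i=k+1}^{2k}\sigma_i(Y),$$
so that $\operatorname{rank}\mathcal S(Y)\le2k$. A similar data-dependent shrinkage appears in [14].

Let $\mathcal A_1,\mathcal A_2:\mathbb R^{M\times N}\to\mathbb R^m$ be independent linear maps with i.i.d. $\mathcal N(0,1/m)$ entries. We condition $\mathcal A_1$ on the restricted isometry property

$$\big|\,|\mathcal A_1W|^2-\|W\|_F^2\big|\le\tfrac16\|W\|_F^2\quad\text{whenever }\operatorname{rank}W\le8k.\tag{7}$$

This event has probability at least $1/2$ when $C_1$ is large [15, Thm. 2.3].

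**Algorithm 2 (OTA Aggregator).** The devices use $\mathcal A=(\mathcal A_1,\mathcal A_2)$ in (2), and the server receives $(y_1,y_2)$.

1. Find the fixed point $W\in\mathcal M_{\le2k}$ of $W\mapsto\mathcal S(W+\mathcal A_1^*(y_1-\mathcal A_1W))$. This variant of the iteration in [16] is a contraction (Appendix H).
2. Set $Y=W+\mathcal A_2^*(y_2-\mathcal A_2W)$.
3. Return $\Theta(\bar X,z)=\mathcal Q(\mathcal S(Y))$, where $\mathcal Q$ has parameters $(\epsilon',\delta/2)$ and an independent seed.

## V. Stability Analysis

We first record the properties of each stage.

**Lemma 1 (Balanced Window).** *The map $T_r$ is Lipschitz in Frobenius norm with an absolute constant, and $|\mu-x_r|\le1/2$. The function $\theta$ is nondecreasing, equals $0$ on $(-\infty,\mu-4]$ and $\pi/2$ on $[\mu+4,\infty)$, and depends only on the eigenvalues exceeding $x_r-5$. The numbers*
$$1+\sum_{i\le r}\cos^2\theta(x_i)\qquad\text{and}\qquad1+\sum_{i>r}\sin^2\theta(x_i)$$
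*are within an absolute factor $\kappa$ of each other.*

*Proof.* See Appendix A. ∎

Fix an integer $q\ge\max(p,2)$, and let $w_l$ be the eigenvalues of $\sin^2T$. We call $T$ *balanced for rank $r'$* if, for all $\zeta\in[0,1]^{n'}$ with $\sum_l\zeta_l=r'$, the numbers

$$u(\zeta)=\sum_l(1-w_l)\zeta_l,\qquad v(\zeta)=\sum_lw_l(1-\zeta_l)\tag{8}$$

are at least $5q$ and within a factor $2\kappa$ of each other.

**Lemma 2 (Dimension-Free Rounding).** *If $T$ and $T'$ are joined by a Lipschitz path of Frobenius length $\ell$, all of whose points are balanced for rank $r'$, then $\|P(T)-P(T')\|_{L^p}\le C\ell$.*

*Proof.* See Appendix B. ∎

Two symmetric matrices are *$a$-close* if an eigenvector of one is orthogonal to an eigenvector of the other whenever their eigenvalues differ by more than $a$. Closeness parameters add under composition. By counting dimensions, the ordered eigenvalues of $a$-close matrices differ by at most $a$. We say that $H$ and $H'$ *agree above $\lambda$* if $\max(H,\lambda)=\max(H',\lambda)$.

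**Lemma 3 (Gap Opening).** *The map $\mathcal G_r$ is $C$-stable. For every seed, $\mathcal G_r(H)$ is $17$-close to $H$, and its eigenvalues of index $r-d$ and $r+d+1$ differ by at least $1$. Inputs that agree above $\lambda$ give outputs that agree above $\lambda+19$.*

*Proof.* See Appendix C. ∎

Let $\mathcal I_a=\{H:\ x_{R-D}-x_R\ge a,\ x_{R+1}-x_{R+1+D}\ge a\}$.

**Lemma 4 (Final Cut).** *On $\mathcal I_1$, the map $\mathcal F$ is $C\psi_p(\delta)$-stable, $\operatorname{tr}\mathcal F(H)\ge R-D$, and $\Pr(\gamma<\rho)\le\delta$.*

*Proof.* See Appendix D. ∎

**Lemma 5 (Spectral Filter).** *Steps 2–4 of Algorithm 1 define a $C\psi_p(\delta)$-stable map $B$ on all symmetric $N\times N$ matrices. For each $H$, the matrix $B(H)$ is a projection of rank $R$ with probability at least $1-\delta$. For every seed:*

1. *$0\preceq B(H)\preceq I$, $\operatorname{rank}B(H)\le R$ and $\operatorname{tr}B(H)\ge R-D$.*
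2. *$B(H)$ fixes the eigenvectors of $H$ with eigenvalue above $x_{R+1}+b$ and annihilates those with eigenvalue below $x_R-b$.*
3. *$B(H)=B(H')$ if $H$ and $H'$ agree above $x_{R+1}-b$.*

*Proof.* See Appendix E. ∎

We can now state the main results.

**Theorem 1 (Stable Compression).** *Let $1\le R<\min(M,N)$, $0<\epsilon\le1$ and $0<\delta\le1/4$. Algorithm 1 takes values in $\mathcal M_{\le R}$ and has the following properties.*

1. *For each $X$, with probability at least $1-\delta$,*
$$\sigma_i(X-\mathcal Q(X))\le(1+\epsilon)\,\sigma_{R+i}(X)\quad\text{for all }i.$$
*In particular, $\mathcal Q$ is $(\epsilon,\delta)$-accurate.*
2. *For every seed, $\|X-\mathcal Q(X)\|_F\le C\tau(X)$.*
3. *$\mathcal Q$ is $(C\psi_p(\delta)/\epsilon)$-stable.*

*Proof.* See Appendix F. ∎

**Theorem 2 (Converse).** *Let $1\le R<\min(M,N)$, $0<\epsilon\le10^{-4}$ and $0<\delta\le1/4$. Every $(\epsilon,\delta)$-accurate, $L$-stable random map satisfies $L\ge c\,\psi_p(\delta)/\epsilon$.*

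*Proof.* See Appendix G. ∎

**Remark 1 (The Critical Exponent).** Eigenvalue crossings of real symmetric matrices have codimension two [17]. An accurate compressor must wind around such a crossing, and a planar vortex has logarithmically divergent Dirichlet energy [18]. The failure probability allows a vortex core of relative area $\delta$, which produces (1).

**Theorem 3 (Stable OTA Aggregation).** *Under model (2) and the assumptions of Theorem 1, Algorithm 2 takes at most $CR(M+N+\log(1/\delta))/\epsilon^2$ channel uses and returns a matrix in $\mathcal M_{\le R}$. Moreover:*

1. *For each $\bar X$ and $z$, with probability at least $1-\delta$,*
$$\|\bar X-\Theta(\bar X,z)\|_F\le(1+\epsilon)\tau(\bar X)+|z|.$$
2. *If $\operatorname{rank}\bar X\le R$, then $\Theta(\bar X,0)=\bar X$ for every seed.*
3. *For all $\bar X,\bar X',z,z'$,*
$$\|\Theta(\bar X,z)-\Theta(\bar X',z')\|_{L^p}\le\frac{C\psi_p(\delta)}\epsilon\big(\|\bar X-\bar X'\|_F+|z-z'|\big).$$

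*Proof.* See Appendix H. ∎

**Remark 2 (Optimality).** In the range of Theorem 2, a server given $\bar X$ exactly cannot achieve a better order of stability. A linear encoder with property 2 is injective on a manifold of dimension $R(M+N-R)$. Hence the number of channel uses also has the optimal order for fixed $\epsilon$ and $\delta$.

Applied on the devices, Theorem 1 resolves the conflict described in Section II-C.

**Corollary 1 (Compression Preserves Consensus).** *Take $p=2$. Let each device compute $\Theta_k=\mathcal Q(X_k)$ with the shared seed, and let $\Theta_0=\mathcal Q(\bar X)$. Then*
$$\mathbb E\,\tau\Big(\frac1K\sum_k\Theta_k\Big)^2\le\frac1K\sum_k\mathbb E\|\Theta_k-\Theta_0\|_F^2\le\frac{C\log(1/\delta)}{\epsilon^2}\cdot\frac1K\sum_k\|X_k-\bar X\|_F^2 .$$

*Proof.* The first inequality follows from $\Theta_0\in\mathcal M_{\le R}$ and convexity. The second is part 3 of Theorem 1. ∎

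Up to its weight, the middle quantity is the consensus penalty of [1].

## VI. Conclusion

For small $\epsilon$, we determined the optimal stability of $(1+\epsilon)$-accurate rank-$R$ compression in every finite moment, up to constants depending only on the moment. The answer does not depend on the dimensions or the rank, and one linear OTA transmission attains it. The results concern a single round of compression and aggregation, and do not assert convergence of a training algorithm. Our constants are large, and we report no experiments. Practical constants, and the optimal dependence of the bandwidth on $\epsilon$, remain open.

## Appendix A: Proof of Lemma 1

We use the standard perturbation inequalities of Weyl, Hoffman–Wielandt and Mirsky, and the bound $\|g(H)-g(H')\|_F\le\operatorname{Lip}(g)\|H-H'\|_F$ [19]. A dot denotes the rate of change along a path. Where the derivative does not exist, its size means the upper limit of the sizes of the difference quotients. If the function $g$ also varies along the path, then

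$$\Big\|\frac{d}{ds}g(H)\Big\|_F\le\operatorname{Lip}(g)\|\dot H\|_F+\Big(\sum_i|\dot g(x_i)|^2\Big)^{1/2},\tag{9}$$

where $\dot g(y)$ is taken at fixed $y$.

*Size of the weights.* If $\omega_k>0$, then $[x_{r+k},x_{r+1-k}]$ contains $x_r$ and has length less than one. Hence $|m_k-x_r|\le1/2$, and so $|\mu-x_r|\le1/2$. There are at least $\nu-1$ such indices $k$, so $U_t^\pm\ge\nu-1$ whenever $\mp(t-\mu)\ge5/2$. Therefore

$$\frac{\nu-1}4\le\sum_{i\in I_\pm}g_\pm(x_i)^2=\int f(4-|t-\mu|)^2\frac{\nu U_t^\pm}{\nu+U_t^\pm}\,dt\le8\nu.\tag{10}$$

Let $j\ge1$ be the least index with $x_{r+1-j}-x_{r+j}>1/2$. Since $\omega_k\ge1/2$ for $k<j$, we have $j-1\le4\nu$. Choose an interval $I\subset[x_{r+j},x_{r+1-j}]$ of length $1/2$ that contains $x_r$. For $t\in I$ we have $U_t^\pm\le j-1$, and thus $(\alpha_t^\pm)^2\ge1/5$. It follows that, for all $y$,

$$\frac1{480}\le\frac15\int_I\min(|y-t|,1)^2\,dt\le g_+(y)^2+g_-(y)^2\le16.\tag{11}$$

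So $\theta$ is well defined. By (10) and (11), both numbers in the lemma are comparable to $\nu$. The monotonicity of $\theta$, its values outside the window, and its dependence on the eigenvalues follow directly from (3).

*Lipschitz bound.* The functions $g_\pm$ are $3$-Lipschitz in $y$, so (11) gives $\operatorname{Lip}(\theta)\le C$. Let $H$ move at unit speed. Then $|\dot x|\le1$ and $|\dot\omega|\le\sqrt2$, so $\sqrt\nu$ and $\sqrt{U_t^\pm}$ have bounded speed. The identity
$$\nu\dot\mu=\dot x_r+\sum_k\omega_k^2\dot m_k+2\sum_k\omega_k\dot\omega_k(m_k-\mu)$$
gives $|\dot\mu|\le C/\sqrt\nu$. Consequently $|\dot\alpha_t^\pm|\le C(\nu+U_t^\pm)^{-1/2}$, and $\dot\alpha_t^\pm=0$ for $|t-\mu|>4$. By the triangle inequality in $L^2(dt)$,
$$\sup_y|\dot g_\pm(y)|^2\le\frac C\nu,\qquad\sum_{i\in I_\pm}|\dot g_\pm(x_i)|^2\le\int|\dot\alpha_t^\pm|^2U_t^\pm\,dt\le C .$$
By (11), $|\dot\theta|\le C(g_-|\dot g_+|+g_+|\dot g_-|)$. Summing separately over $I_+$ and $I_-$ and using (10) gives $\sum_i|\dot\theta(x_i)|^2\le C$. Now apply (9). All constants in this appendix are absolute. ∎

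## Appendix B: Proof of Lemma 2

*Reduction to finite weights.* Balance implies that fewer than $r'$ of the $w_l$ equal $1$, and more than $r'$ are nonzero. Almost surely, therefore, $[\cos T,\,-(\sin T)G]$ has full row rank and $(\sin T)G$ is injective. On this event, (4) has dimension $r'$ and is continuous at $T$.

We may thus replace the path $T$ by $(1-s)T+s\frac\pi4I$, and let $s\downarrow0$ by Fatou's lemma. For small $s$, the numbers (8) remain at least $4q$ and within a factor $4\kappa$ of each other. Now $A=\tan T$ is positive definite, and $P$ projects onto $\operatorname{range}(AG)$.

*Diagonal entries.* Fix a point of the path and work in an eigenbasis of $T$, which preserves the law of $G$. With $P^\perp=I-P$, we claim that

$$\|P_{ll}\|_{L^q}\le Cw_l,\qquad\|P^\perp_{ll}\|_{L^q}\le C(1-w_l).\tag{12}$$

Let $g_l^T$ be the rows of $G$, and put
$$a_l=\frac{w_l}{1-w_l},\quad S=\Big(\sum_la_lg_lg_l^T\Big)^{-1},\quad\beta=\operatorname{tr}S,\quad\xi_l=g_l^TSg_l .$$
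Then $P_{ll}=a_l\xi_l$, and hence $P_{ll}=w_l(P_{ll}+\xi_l)\le w_l(1+\xi_l)$. Differentiation in $g_l$ gives
$$\operatorname{div}(Sg_l)=\beta(1-P_{ll})-a_lg_l^TS^2g_l,\quad\nabla\beta=-2a_lS^2g_l,\quad\nabla\xi_l=2(1-P_{ll})Sg_l .$$

We apply Gaussian integration by parts. All terms below are integrable. Indeed, $S$ is dominated by a multiple of an inverse Wishart matrix independent of $g_l$, whose moments of order less than $(n'-r')/2$ are finite, and $n'-r'\ge v(\zeta)\ge4q$.

For $1\le j\le q$, the field $\xi_l^{j-1}Sg_l$ gives $\mathbb E\xi_l^j\le(2j-1)\mathbb E[\xi_l^{j-1}\beta]$. By Hölder's inequality,

$$\|\xi_l\|_{L^j}\le(2j-1)\|\beta\|_{L^j}.\tag{13}$$

For $0\le j<q$, the field $\beta^jSg_l$ gives
$$\mathbb E[\beta^j\xi_l]=\mathbb E\big[\beta^{j+1}(1-P_{ll})-\beta^ja_lg_l^TS^2g_l-2j\beta^{j-1}a_lg_l^TS^3g_l\big].$$
Multiply by $w_l\le1$ and sum over $l$. Let $u,v$ denote (8) at $\zeta_l=P_{ll}$. Since $w_l\xi_l=(1-w_l)P_{ll}$ and $\sum_la_lg_l^TS^{i+1}g_l=\operatorname{tr}S^i\le\beta^i$ for $i\ge1$, we obtain
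$$4\kappa\,\mathbb E[\beta^jv]\ge\mathbb E[\beta^ju]\ge\mathbb E[\beta^{j+1}(v-1-2j)]\ge\tfrac12\mathbb E[\beta^{j+1}v].$$
Thus $\mathbb E[\beta^qv]\le(8\kappa)^q\,\mathbb Ev$.

Let $I$ index the $r'$ largest weights, and let $v_0=\sum_{l\notin I}w_l=\min_\zeta v(\zeta)$. Since $\operatorname{tr}P=r'$,
$$v\le v_0+\sum_{l\in I}(1-P_{ll})=v_0+\sum_{l\notin I}P_{ll}.$$
By (13) with $j=1$, this gives $\mathbb Ev\le v_0(2+\mathbb E\beta)$. As $v\ge v_0$, we get $\mathbb E\beta^q\le(8\kappa)^q(2+\mathbb E\beta)$. Since $q\ge2$, it follows that $\|\beta\|_{L^q}\le C$. Together with (13), this proves the first part of (12).

The range of $P^\perp$ is the image under $A^{-1}$ of a uniformly random subspace of dimension $n'-r'$. Balance is invariant under $(w,r')\mapsto(1-w,n'-r')$, so the second part follows from the first.

*Derivative.* Almost everywhere on the path, $\|\dot P\|_F^2=2\|P^\perp\Gamma P\|_F^2$, where
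$$\Gamma=\dot AA^{-1}=(\cos T)^{-1}\Omega(\sin T)^{-1},\qquad\Omega=\cos T\,\tfrac d{ds}\sin T-\sin T\,\tfrac d{ds}\cos T .$$
Here $\|\Omega\|_F\le2\|\dot T\|_F$. The law of $P$ is invariant under conjugation by a diagonal matrix $E$ of independent random signs. We may therefore replace $\Gamma$ by $E\Gamma E$. Averaging over $E$ gives

$$\mathbb E_E\|P^\perp E\Gamma EP\|_F^2=\sum_{i,j}\Gamma_{ij}^2P^\perp_{ii}P_{jj}+\sum_{i\ne j}(\Gamma_{ij}\Gamma_{ji}+\Gamma_{ii}\Gamma_{jj})P^\perp_{ij}P_{ij}\le2\sum_{i,j}\Gamma_{ij}^2P^\perp_{ii}P_{jj}.$$

For the terms $\Gamma_{ij}\Gamma_{ji}$, we used $|P^\perp_{ij}P_{ij}|^2\le P^\perp_{ii}P_{jj}P^\perp_{jj}P_{ii}$. For the terms $\Gamma_{ii}\Gamma_{jj}$, we used $\sum_{j\ne i}P_{ij}^2=P_{ii}P^\perp_{ii}$.

A polynomial of degree two in random signs has $L^q$ norm at most $q-1$ times its $L^2$ norm [20, Thm. 9.21]. Apply this entrywise, and then use the inequalities of Minkowski and Cauchy–Schwarz. By (12),
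$$\|\dot P\|_{L^q}^2\le C\sum_{i,j}\frac{\Omega_{ij}^2}{(1-w_i)w_j}\|P^\perp_{ii}\|_{L^q}\|P_{jj}\|_{L^q}\le C\|\dot T\|_F^2 .$$
Integration along the path completes the proof. ∎

## Appendix C: Proof of Lemma 3

*Stability.* Set $d=\lceil12q\kappa\rceil$, $u_*=\sum_{i\le r}\cos^2\theta(x_i)$ and $v_*=\sum_{i>r}\sin^2\theta(x_i)$. We verify that $T_r(H)\oplus\frac\pi4I_{2d}$ is balanced for rank $r+d$.

Suppose $\zeta$ has mass $r+e$ on the original coordinates, so that $|e|\le d$. Since $\theta$ is nondecreasing,
$$v(\zeta)\ge v_*-\max(e,0)+(d+e)/2\ge v_* .$$
Also $v(\zeta)-u(\zeta)=v_*-u_*$. Hence $(u,v)=(u_*+s,v_*+s)$ for some $s\ge0$. By Lemma 1, $1+u$ and $1+v$ are within a factor $\kappa$ of each other.

The artificial coordinates contribute $d$ to $u+v$. Thus $\min(u,v)\ge d/(2\kappa)-1\ge5q$, and $u,v$ are within a factor $2\kappa$. Stability follows from Lemmas 1 and 2, applied along a segment.

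*Closeness and gap.* Split $\mathbb R^n$ into the spectral subspaces $E_-,E_0,E_+$ of $H$ for $(-\infty,\mu-4]$, $(\mu-4,\mu+4)$ and $[\mu+4,\infty)$. The range $V$ of $P$ contains $E_+$ and is orthogonal to $E_-$. Hence $B_r$ is block diagonal, and equals $I$ on $E_+$ and $0$ on $E_-$. On $E_0$, the spectrum of $\mathcal G_r(H)$ lies in $(\mu-4,\mu+13)$. This proves $17$-closeness.

The space $V\cap\mathbb R^n$ has dimension at least $r-d$, and on it the Rayleigh quotient of $\mathcal G_r(H)$ is at least $\mu+5$. The space $V^\perp\cap\mathbb R^n$ has dimension at least $n-r-d$, and on it the quotient is at most $\mu+4$. The Courant–Fischer theorem gives the gap.

*Agreement.* Suppose two inputs agree above $\lambda$. If $x_r\ge\lambda+5$, they have the same $T_r$ by Lemma 1, and hence the same $B_r$. This matrix vanishes on their common spectral subspace for $(-\infty,\lambda]$, so the outputs agree above $\lambda$.

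Otherwise, both windows lie below $\lambda+10$. Both outputs then equal $H+9I$ on the common spectral subspace for $(\lambda+10,\infty)$, and have eigenvalues at most $\lambda+19$ on its complement. ∎

## Appendix D: Proof of Lemma 4

Let $H\in\mathcal I_{4/5}$, work in an eigenbasis of $H$, and put $J=\{i:\ R-D<i\le R+D\}$. The matrix $\Phi$ is supported on $J$, so $\hat H$ depends only on the block $Z_{JJ}$. Eigenvectors of $H$ outside $J$ remain eigenvectors of $\hat H$. The filter fixes those of index at most $R-D$ and annihilates the others. Hence $\operatorname{tr}\mathcal F(H)\ge R-D$. If $\Pi$ projects onto the first $R$ eigenvectors of $H$, then also

$$\|\mathcal F(H)-\Pi\|_F\le\sqrt{2D}.\tag{14}$$

*Small gaps.* We claim that, for all $t>0$,

$$\mathbb E\big[(1+\|Z_{JJ}\|_F)^p\,\mathbf 1\{\gamma\le t\}\big]\le Ct^2.\tag{15}$$

We may assume $t\le\eta$. Put $\tilde Z=Z_{JJ}/(1+\|\Phi Z\Phi\|_F^2)^{1/2}$. This change of variables is injective, with Jacobian $(1+\|\Phi Z\Phi\|_F^2)^{-1-e/2}$, where $e=|J|(|J|+1)/2\le C$. The law of $\tilde Z$, weighted as in (15), therefore has density at most $Ce^{-\|\tilde Z\|_F^2/4}$.

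Fix a $t$-net of $[x_R-\eta,x_R+\eta]$ with at most $C/t$ points. If $\gamma\le t$, then for some $\lambda$ in the net, $F=\hat H_{JJ}-\lambda I$ has two eigenvalues in $[-2t,2t]$. Partition $J$ into the indices with $|x_i-x_R|\le1/4$ (block 1) and the rest (block 2). Then $\|F_{22}^{-1}\|_2\le5$ and $\|F_{12}\|_2\le\eta$. The Schur complement $S=F_{11}-F_{12}F_{22}^{-1}F_{21}$ has norm at most $1$.

Let $v=(v_1,v_2)$ lie in the span of the two eigenvectors. The identities
$$v_2=F_{22}^{-1}\big((Fv)_2-F_{21}v_1\big),\qquad Sv_1=(Fv)_1-F_{12}F_{22}^{-1}(Fv)_2$$
give $|v_2|\le0.15|v|$ and $|Sv_1|\le3t|v_1|$. So $S$ has two eigenvalues in $[-3t,3t]$.

In eigenvalue coordinates, Lebesgue measure on symmetric matrices has density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|$. The set of possible $S$ thus has measure at most $Ct^3$. Since $\Phi=I$ on block 1, $S$ equals $\eta\tilde Z_{11}$ plus a function of the other entries of $\tilde Z$. Integrating first over $\tilde Z_{11}$, and then summing over the net, proves (15). In particular, $\Pr(\gamma<\rho)\le\delta$ when $c_0$ is small enough.

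*Nearby inputs.* If $H,H'\in\mathcal I_1$ and $\|H-H'\|_F\le1/10$, the segment between them lies in $\mathcal I_{4/5}$. Traverse it at unit speed. By (9), $\|\dot\Phi\|_F\le C$. The speed of $\hat H$ is at most $1+2\|\dot\Phi Z\Phi\|_F$.

Varying the two parameters of the ramp in (6) affects at most $2D$ eigenvalues. A second use of (9) gives
$$\Big\|\frac d{ds}\mathcal F(H)\Big\|_F\le C\,\frac{1+\|\dot\Phi Z\Phi\|_F}{\max(\gamma,\rho)} .$$
The block $Z_{J^cJ}$ is independent of $Z_{JJ}$, and hence of $\gamma$. Its contribution to $\dot\Phi Z\Phi$ is Gaussian, with second moment at most $D\|\dot\Phi\|_F^2$. By (15), the $p$-th moment of the speed is therefore at most
$$C\,\mathbb E\frac{(1+\|Z_{JJ}\|_F)^p}{\max(\gamma,\rho)^p}\le C\Big(1+\int_\rho^1t^{1-p}\,dt\Big)\le C\psi_p(\delta)^p .$$
Integration along the segment gives the stability bound.

*Distant inputs.* Let $\|H-H'\|_F>1/10$, and assume by symmetry that $x_R\ge x_R'$. Then $x_{R-D}\ge x'_{R+1}+1$. Unit eigenvectors $e_i$ of $H$ and $e_j'$ of $H'$ satisfy $e_j'^T(H-H')e_i=(x_i-x_j')e_j'^Te_i$. Summing squares over $i\le R-D$ and $j>R$ gives
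$$\|\Pi-\Pi'\|_F^2=2\|(I-\Pi')\Pi\|_F^2\le2D+2\|H-H'\|_F^2 .$$
With (14), this yields $\|\mathcal F(H)-\mathcal F(H')\|_F\le C\|H-H'\|_F$. ∎

## Appendix E: Proof of Lemma 5

Step 2 opens a gap of $35$ between indices $R-D$ and $R$. Step 3 reduces that gap by at most $34$, and opens a gap of $1$ between indices $R+1$ and $R+1+D$. When a step is skipped, the corresponding condition holds by our convention on indices. Thus $H_2\in\mathcal I_1$ for every seed. Lemmas 3 and 4 now give stability, the probability bound and part 1.

The perturbed matrix $\hat H$ in the final cut is $2$-close to $H_2$, since the two differ only on the spectral window of $\Phi$. It is therefore $614$-close to $H$, as $614=35\cdot17+17+2$. An eigenvector of $H$ above $x_{R+1}+b$ is thus a combination of eigenvectors of $\hat H$ above $\hat x_{R+1}+1$, on which (6) equals $1$. An eigenvector below $x_R-b$ is a combination of eigenvectors below $\hat x_R$, on which (6) equals $0$. This proves part 2.

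For part 3, Lemma 3 shows that the two inputs to $\mathcal F$ agree above $x_{R+1}-b+36\cdot19$. Their $(R+1)$-th eigenvalue is at least $x_{R+1}-612$, which exceeds this level by more than $1$. Hence they have the same $\Phi$, and the parts on which they differ are annihilated by (6). ∎

## Appendix F: Proof of Theorem 1

*Accuracy.* Assume $\sigma_{R+1}>0$. Split the right singular vectors of $X$ into three groups:

- those with $\sigma_i>\sqrt{1+\epsilon}\,\sigma_{R+1}$;
- those with $\sigma_i<\sigma_R/\sqrt{1+\epsilon}$;
- the remaining, middle group, which contains $j$ indices greater than $R$.

Since $e^{bh}=\sqrt{1+\epsilon}$, Lemma 5 shows that $I-B$ is block diagonal. It equals $0$ on the first group and $I$ on the second. On the middle group, it has trace $j+R-\operatorname{tr}B$.

If $B$ is a projection of rank $R$, the middle block of $X(I-B)$ has at most $j$ nonzero singular values. Each is at most $\sqrt{1+\epsilon}\,\sigma_{R+1}\le(1+\epsilon)\sigma_{R+j}$. The second group contributes exactly $\sigma_{R+j+1},\sigma_{R+j+2},\dots$. This proves part 1.

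For every seed, $(I-B)^2\preceq I-B$ gives
$$\|X(I-B)\|_F^2\le(j+D)(1+\epsilon)\sigma_{R+1}^2+\sum_{i>R+j}\sigma_i^2\le(4+2D)\tau(X)^2,$$
which is part 2.

*Local stability.* Let $\sigma=\sigma_{R+1}(X)>0$ and $\Delta=\|X-X'\|_F\le\sigma/4$. By part 3 of Lemma 5, lowering the floor $\varsigma$ does not change $B$. We may therefore use the common floor $\sigma/4$ for both inputs. The map $X\mapsto(X^TX)^{1/2}$ is $\sqrt2$-Lipschitz in Frobenius norm [21], so $\|H-H'\|_F\le4\sqrt2\,\Delta/(h\sigma)$.

Let $\tilde X,\tilde X'$ be obtained by capping the singular values at $3\sigma$. Capping is a projection onto a convex set, so $\|\tilde X-\tilde X'\|_F\le\Delta$. By part 2 of Lemma 5, $X(I-B)=\tilde X(I-B)$, and likewise for $X'$. Therefore
$$\|\mathcal Q(X)-\mathcal Q(X')\|_{L^p}\le2\Delta+3\sigma\|B-B'\|_{L^p}\le C\psi_p(\delta)\Delta/\epsilon .$$

*Global stability.* If the segment from $X$ to $X'$ avoids $\mathcal M_{\le R}$, then $\sigma_{R+1}$ is bounded below on it, and we subdivide the segment. Otherwise $\tau(X)+\tau(X')\le\|X-X'\|_F$, and part 2 gives the bound directly. ∎

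## Appendix G: Proof of Theorem 2

*A planar family.* Let $\ell=100\epsilon$. For $z\in[-4\ell,4\ell]^2$, put
$$X_z=2I_{R-1}\oplus(I_2+S_z),\qquad S_z=\begin{pmatrix}z_1&z_2\\z_2&-z_1\end{pmatrix},$$
padded with zeros. Then $|z|<0.057$ and $\tau(X_z)=1-|z|$.

For a $2\times2$ matrix $W$, let $\Lambda(W)=(W_{22}-W_{11},\,-W_{12}-W_{21})$, so that $|\Lambda(W)|\le\sqrt2\|W\|_F$. Let $u(z)$ be $\Lambda$ applied to the block of $X_z-\mathcal Q(X_z)$ in rows and columns $R,R+1$. Stability gives

$$\|u(z)-u(z')\|_{L^p}\le2(L+1)|z-z'|.\tag{16}$$

Suppose the accuracy inequality holds at $X_z$. Restrict to the leading $(R+1)\times(R+1)$ block. Choose a unit vector $v=(v_0,v_1)$, with $v_1\in\mathbb R^2$, in the kernel of the restricted output. The restricted residual is $X_zvv^T+E$ with $Ev=0$.

Put $u_0=\Lambda(v_1v_1^T)$. Then $|u_0|=|v_1|^2$ and $\langle u_0,z\rangle=-v_1^TS_zv_1$. Expanding the squared error and subtracting $(1-|z|)^2$ gives
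$$(3-|z|^2)|v_0|^2+2\big(|z|-\langle u_0,z\rangle\big)+\|E\|_F^2\le3\epsilon .$$
Hence $|u_0|\ge1-2\epsilon$, and $|z|\,\big|u_0-z/|z|\big|^2\le3\epsilon$ for $z\ne0$. Also $|u(z)-u_0|\le\sqrt2(|z|+\sqrt{3\epsilon})<0.11$. Accuracy at $X_z$ thus implies

$$|u(z)|\ge0.8,\qquad\text{and}\qquad\big|u(z)-z/|z|\big|\le0.3\ \text{ if }|z|\ge\ell.\tag{17}$$

*All $p$.* With probability at least $1/2$, (17) holds at both points $(\pm\ell,0)$. The two values of $u$ then differ by more than $1$, so (16) gives $L+1\ge1/(800\epsilon)$. In particular $L\ge1$, and it suffices to bound $L+1$. This settles $p<2$, and also every $p$ when $\delta$ is bounded below.

For small $\delta$, let $n$ be the largest integer with $(8n+1)^2\delta\le1/2$. Write $u_j=u(\ell j/n)$ for $j\in\mathbb Z^2$ with $\|j\|_\infty\le4n$. With probability at least $1/2$, (17) holds at all these points. Call this event $\mathcal E$.

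We use the following consequence of Brouwer's theorem. A continuous planar field on a centered square has a zero if it has positive inner product with the position vector on the boundary. Lattice fields are interpolated affinely on right triangles.

*The case $p>2$.* On $\mathcal E$, the interpolant of $u_j$ has a zero in $[-2n,2n]^2$. Since $|u_j|\ge0.8$, some lattice edge carries a difference of at least $0.8$. Summing $p$-th powers over the edges and using (16) gives
$$c\le Cn^2\big((L+1)\ell/n\big)^p .$$
Thus $L+1\ge c\,n^{1-2/p}/\epsilon\ge c\,\delta^{1/p-1/2}/\epsilon$.

*The case $p=2$.* Let $\mathcal D(\cdot)$ denote the sum of squared differences over lattice edges. On $\mathcal E$, define
$$w_j=f(4-\|j\|_\infty/n)\,u_j/|u_j|,$$
extended by zero. Then $\mathcal D(w)\le C+C\mathcal D(u)$, and $|w_j|=1$ for $\|j\|_\infty\le3n$.

For each power of two $s\in[4,n/10]$, let $w^s$ be the moving average of $w$ over boxes of side $2s+1$. By (17), its interpolant has a zero in $[-2n,2n]^2$. Neighboring values of $w^s$ differ by at most $1/s$. Hence $|w^s_j|\le1/2$ at $cs^2$ or more points where $|w_j|=1$, and
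$$s^{-2}\sum_j|w_j-w_j^s|^2\ge c .$$
The Fourier multiplier of $w\mapsto w-w^s$ is at most $\min(2,s^2|\xi|^2)$ on $[-\pi,\pi]^2$. Summing over the powers of two gives $\sum_ss^{-2}\min(4,s^4|\xi|^4)\le C|\xi|^2$. Plancherel's theorem therefore yields $\mathcal D(w)\ge c\log n$ on $\mathcal E$.

On the other hand, (16) gives $\mathbb E\mathcal D(u)\le C(L+1)^2\ell^2$. For large $n$ we conclude that $(L+1)^2\epsilon^2\ge c\log n\ge c\log(1/\delta)$. ∎

## Appendix H: Proof of Theorem 3

Write $X=\bar X$ and $z=(z_1,z_2)$. Let
$$\|Y\|_{(j)}=\max\{\langle Y,W\rangle:\ \operatorname{rank}W\le j,\ \|W\|_F\le1\}.$$

*Shrinkage.* We claim that

$$\|\mathcal S(Y)-\mathcal S(Y')\|_F\le3\|Y-Y'\|_{(4k)}.\tag{18}$$

Assume $\lambda(Y)\ge\lambda(Y')$, and first threshold both matrices at $\lambda(Y)$. The difference $E$ of the results has rank at most $4k$. Soft-thresholding is a proximal map, so $\|E\|_F^2\le\langle E,Y-Y'\rangle$, and hence $\|E\|_F\le\|Y-Y'\|_{(4k)}$. Lowering the second threshold to $\lambda(Y')$ costs at most $\sqrt{2k}\,(\lambda(Y)-\lambda(Y'))$. By Mirsky's inequality, this is at most $\sqrt2\|Y-Y'\|_{(k)}$. This proves (18).

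*First block.* By polarization, (7) gives $\|(I-\mathcal A_1^*\mathcal A_1)W\|_{(4k)}\le\|W\|_F/6$ when $\operatorname{rank}W\le4k$. It also gives $\|\mathcal A_1^*y\|_{(4k)}\le1.1|y|$. By (18), the map in Step 1 is a $\frac12$-contraction of $\mathcal M_{\le2k}$, and its fixed point is $7$-Lipschitz in $y_1$.

If $\operatorname{rank}X\le R$ and $z=0$, the fixed point is $X$. Then $Y=\mathcal S(Y)=X$, which proves part 2.

*Second block.* For a fixed matrix $E$ and a fixed vector $w$, put $\mathcal R(E,w)=\mathcal A_2^*(\mathcal A_2E+w)-E$. Write $E=\|E\|_FE_0$ with $\|E_0\|_F=1$, and let $g=\mathcal A_2E_0$. Given $g$, the matrix $\mathcal R(E,w)$ has the law of
$$\big((|g|^2-1)\|E\|_F+\langle g,w\rangle\big)E_0+m^{-1/2}\,\big|\,\|E\|_F\,g+w\big|\,\big(G-\langle G,E_0\rangle E_0\big),$$
where $G$ is a standard Gaussian $M\times N$ matrix. We use Gaussian concentration and $\mathbb E\|G\|_2\le\sqrt M+\sqrt N$. By the choice of $m$,

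$$\|\mathcal R(E,w)\|_2\le Ck^{-1/2}\big(\|E\|_F+|w|\big)\tag{19}$$

holds with probability at least $1-\delta/4$, and also in $L^p$. Note that $Y=X+\mathcal R(X-W,z_2)$, and that $W$ is independent of $\mathcal A_2$.

*Stability.* Let $\Delta=\|X-X'\|_F+|z-z'|$. Conditioning on (7) at most doubles expectations of nonnegative variables, so $\|W-W'\|_{L^p}\le C\Delta$. Since $\mathcal R$ is linear,
$$\|Y-Y'\|_{(4k)}\le\|X-X'\|_F+2\sqrt k\,\|\mathcal R(X-X'-W+W',\,z_2-z_2')\|_2 .$$
By (18) and (19), $\|\mathcal S(Y)-\mathcal S(Y')\|_{L^p}\le C\Delta$. Theorem 1 now gives part 3.

*Accuracy.* Let $X_R$ be a best rank-$R$ approximation of $X$, and put $\tau=\tau(X)$ and $\varrho=\tau+|z|$. With probability at least $1-\delta/4$, we have $|\mathcal A_1(X-X_R)|\le2\tau$. Comparing $W$ with the fixed point $X_R$ for the input $\mathcal A_1X_R$ then gives $\|X-W\|_F\le15\varrho$. Outside a further event of probability $\delta/4$, (19) gives $\|Y-X\|_2\le C\varrho/\sqrt k$.

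Since $k\ge4R$, we have $\sigma_{k+1}(X)\le2\tau/\sqrt k$, and so $\lambda(Y)\le C\varrho/\sqrt k$. The matrix $V=\mathcal S(Y)$ therefore satisfies $\|V-X\|_2\le C\varrho/\sqrt k$. As $\operatorname{rank}V\le2k$, Weyl's inequality also gives $\tau(V)\le C\varrho$.

With conditional probability at least $1-\delta/2$, the output $\Theta=\mathcal Q(V)$ satisfies $\|V-\Theta\|_F\le(1+\epsilon')\tau(V)$. Put $e=\|X-\Theta\|_F$. Since $X_R-\Theta$ has rank at most $2R$,
$$e^2-\tau^2=\|V-\Theta\|_F^2-\|V-X_R\|_F^2+2\langle X-V,X_R-\Theta\rangle\le C\epsilon'\varrho^2+C\epsilon'\varrho(e+\tau).$$
If $e\le\varrho$, part 1 holds. Otherwise, division by $e+\tau$ gives $e\le\tau+C\epsilon'\varrho$, which proves part 1 when $c_1$ is small enough. ∎
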